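# Microcanonical and Non-Gaussian Hamiltonian Monte Carlo at the Ballistic Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

On a log-concave target with log-Sobolev constant $m$, Hamiltonian Monte Carlo (HMC) with Gaussian momenta relaxes in time of order $m^{-1/2}$, whereas the Langevin diffusion needs order $m^{-1}$. We prove that this speed-up does not require Gaussian momenta. Exact microcanonical HMC, with random durations of mean $2m^{-1/2}$, contracts relative entropy by the factor $4/5$ per iteration, in every dimension $d\ge2$ and with no upper bound on the Hessian of the potential. For strongly log-concave targets, the same time scale holds from a cold start, up to logarithms, for relativistic HMC, constant-speed microcanonical HMC and the microcanonical Langevin diffusion. In $L^2$ we obtain the dimension-free ballistic rate for momenta with i.i.d. coordinates under a moment condition. The momenta may be asymmetric or multimodal, and the result covers the Hamiltonian zigzag sampler.

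## 1. Introduction

Bayesian inference and energy-based learning both require samples from a density $\pi\propto e^{-U}$ on $\mathbb R^d$ whose normalizing constant is unknown. HMC attaches to the position $x$ a momentum $p$ with kinetic energy $V(p)$, follows the motion

$$\dot x=\nabla V(p),\qquad \dot p=-\nabla U(x) \tag{1}$$

for some time, and then redraws the momentum. Between redraws, the particle can cross flat regions of the target without diffusing.

The classical choice is $V(p)=|p|^2/2$, but several current samplers use other kinetic energies. The choice $V(p)=\frac d2\log(|p|^2/d)$ samples $\pi$ on a single energy surface (Ver Steeg and Galstyan, 2021). It underlies microcanonical HMC (Robnik et al., 2023) and microcanonical Langevin Monte Carlo (Robnik and Seljak, 2023). Relativistic HMC bounds the speed for the sake of stability (X. Lu et al., 2017). Laplace momenta give the Hamiltonian zigzag, which Nishimura et al. (2025) found to be much faster than the Markovian zigzag on correlated targets.

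The theory of the speed-up has been developed for Gaussian momenta. For convex $U$, the rate $\sqrt m$ was proved in $L^2$ by Cao et al. (2023) and Lu and Wang (2022), and shown to be optimal by Eberle and Lörler (2024). Relative entropy, which is what gives useful bounds from a cold start, was treated by Lu (2026) for kinetic Langevin dynamics and by Monmarché and Wang (2026) for randomized HMC; see also Mitra et al. (2026). Persistence of the velocity alone is not enough. Exponential entropy decay fails for the bouncy particle and Markovian zigzag samplers (Monmarché and Wang, 2026), and the cold-start bound of Lu and Luo (2026) for the former is $\tilde O(\sqrt{d/m})$.

For other kinetic energies, geometric convergence is studied by Livingstone et al. (2019), Ghosh et al. (2021) and Robnik and Seljak (2023). Hypocoercive $L^2$ estimates are given by Grothaus and Stilgenbauer (2014) and Brigati and Stoltz (2025), with constants involving the dimension or growth bounds on the derivatives of $U$. To our knowledge, it has remained open whether the microcanonical, relativistic and Hamiltonian zigzag samplers attain the dimension-free rate $\sqrt m$.

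**Contributions.** We answer this question affirmatively for the exact motions with random durations. Theorem 1 gives entropy contraction for microcanonical HMC from every initial law of finite entropy. Theorem 2 treats relativistic and other radial kinetic energies. Theorem 3 treats the constant-speed microcanonical samplers used in practice, including the Langevin version. Theorem 4 gives $L^2$ contraction for general momenta, without symmetry or log-concavity. None of the four theorems involves a smoothness constant of $U$.

The entropy proofs build on Lu (2026), who paired the velocity with a Brenier displacement and bounded the resulting stress by a conditional entropy. His argument differentiates a Wasserstein distance twice in time, and relies on momentum and velocity being equal. We pair the displacement with the *momentum*, whose derivative is $-\nabla U$ for every kinetic energy. We also transport only the *time-averaged* law, so no transport map is differentiated in time. At constant speed the momentum carries a weight that vanishes in the tails, and a separate return estimate removes it.

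Sec. 2 defines the samplers. Sec. 3 proves entropy contraction, Sec. 4 extends it to constant speed, and Sec. 5 treats general momenta and optimality. Sec. 6 concludes.

## 2. Preliminaries

Throughout, $U$ is smooth and convex, $e^{-U}$ is integrable, and $\min U=0$. Then

$$|x|\le C(1+U(x)),\qquad \int \big(U^2+(1+|x|)|\nabla U|\big)\,d\pi<\infty . \tag{2}$$

For the gradient term, use the coarea formula and note that the convex set $\{U\le t\}$ has perimeter at most $C(1+t)^{d-1}$. We also have

$$\int e^{\beta U}d\pi\le(1-\beta)^{-d},\qquad 0\le\beta<1 . \tag{3}$$

To see this, place a minimizer at the origin and use $U((1-\beta)x)\le(1-\beta)U(x)$.

### 2.1 The Motions as Dynamical Systems

The *canonical motion* is (1), with auxiliary law $g\propto e^{-V}$. Here $V$ is locally Lipschitz and tends to infinity.

For the next two motions, $d\ge2$, the auxiliary variable $v$ lies on the sphere $|v|=\sqrt d$, and $g$ is the uniform law on that sphere. Put $P_v=I-vv^\top/d$.

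The *microcanonical motion* is (1) with $V(p)=\frac d2\log(|p|^2/d)$, on the surface $U+V=0$. A different energy level only rescales time. In terms of $v=e^{U/d}p$ it reads

$$\dot x=e^{U/d}v,\qquad \dot v=-e^{U/d}P_v\nabla U . \tag{4}$$

By (3), its mean speed at equilibrium lies between $\sqrt d$ and $4\sqrt d$. Its time unit is therefore comparable to that of Gaussian HMC.

The *constant-speed motion*, also called isokinetic, is

$$\dot x=v,\qquad \dot v=-\tfrac d{d-1}P_v\nabla U . \tag{5}$$

In each case let $\mu=\pi\otimes g$. We use two properties.

- **A1.** For $\mu$-almost every initial state, the motion exists for all times, is absolutely continuous, and satisfies its equation at almost every time.
- **A2.** The time-$t$ maps $R_t$ form a group and preserve $\mu$.

For (1) these properties are classical when $V$ is $C^2$. For convex $V$, such as $V(p)=\sum_i|p_i|$, truncate the Hamiltonian smoothly at high energies. Then apply the theorem of Ambrosio (2004), by which a bounded divergence-free $BV$ field has a unique measure-preserving flow, defined almost everywhere. For any other $V$ we take A1 and A2 as hypotheses.

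For (4) and (5), invariance follows from $\operatorname{div}_v(P_va)=-\frac{d-1}d\,a\cdot v$. Explosion has probability zero because the speed is $\mu$-integrable.

### 2.2 The Samplers as Markov Chains

One iteration draws the auxiliary variable from $g$, runs the motion for an independent exponential time $\tau$ with mean $T$, and keeps the position. Let $h$ be the initial density relative to $\pi$, also regarded as a function on phase space. Put

$$F_t=h\circ R_{-t},\qquad \bar F=\mathbb E F_\tau,\qquad \mathcal Th=\int\bar F\,dg .$$

Then $\mathcal Th$ is the next density. This is the HMC operator for general momenta of Ghosh et al. (2021), averaged over the duration. If $h\le M$, then $\bar F\le M$ and $\mathcal Th\le M$.

Let $Y$ be a smooth function on phase space with $\int Y\,dg=0$ for every $x$, and let $\dot Y$ be its derivative along the motion. Integrating $\frac d{dt}\int YF_t\,d\mu=\int\dot YF_t\,d\mu$ against $e^{-t/T}$ gives

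$$\int\dot Y\,\bar F\,d\mu=\frac1T\int Y\bar F\,d\mu . \tag{6}$$

This holds if $h$ is bounded and $Y,\dot Y\in L^1(\mu)$, or if all three are in $L^2(\mu)$.

### 2.3 Notions of Convergence

We use the Poincaré and Talagrand inequalities

$$\mathrm{P}(m):\ \operatorname{Var}_\pi f\le\frac1m\int|\nabla f|^2d\pi,\qquad \mathrm{T}(m):\ W_2^2(\rho,\pi)\le\frac2m\mathrm{KL}(\rho\,|\,\pi).$$

Both follow from a log-Sobolev inequality with constant $m$, and hence from $m$-strong convexity of $U$ (Bakry et al., 2014).

For a probability density $h$ relative to $\pi$ or $\mu$, write $\mathrm{KL}(h)=\int h\log h$. For matrices, write $A:B=\sum_{ij}A_{ij}B_{ij}$. We repeatedly use the entropy inequality

$$\int f\,dq\le \mathrm{KL}(q\,|\,g)+\log\int e^f dg. \tag{7}$$

If $mI\preceq\nabla^2U\preceq LI$, put $\kappa=L/m$. The *cold start* is $N(x_*,L^{-1}I)$, where $x_*$ minimizes $U$. Its density relative to $\pi$ is at most $\kappa^{d/2}$.

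## 3. Geometric Convergence in Relative Entropy

### 3.1 The Microcanonical Kinetic Energy

**Theorem 1.** *Let $d\ge2$ and let $\pi$ satisfy $\mathrm T(m)$. For the motion (4) with $T\ge2/\sqrt m$, every probability density $h$ satisfies*

$$\mathrm{KL}(\mathcal Th)\le\tfrac45\,\mathrm{KL}(h).$$

*Proof.* Suppose first that $h$ is bounded. Let $(X,v)$ have law $\bar F\mu$, and let $\rho$ be the law of $X$. Let $K(x)$ be the entropy, relative to $g$, of the law of $v$ given $X=x$. Put $H_0=\mathrm{KL}(h)$, $H_1=\mathrm{KL}(\mathcal Th)$ and $\bar K=\int K\,d\rho$. The chain rule, convexity of entropy and A2 give

$$H_1+\bar K=\mathrm{KL}(\bar F)\le H_0 . \tag{8}$$

Let $\xi$ be a smooth vector field with bounded Jacobian, and take $Y=p\cdot\xi(x)$ with $p=e^{-U/d}v$. Since $\dot p=-\nabla U$ and $\dot x=e^{U/d}v$,

$$\dot Y=v^\top\nabla\xi\,v-\nabla U\cdot\xi .$$

Both $Y$ and $\dot Y$ are integrable by (2). Hence (6) becomes

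$$\int\big(\Sigma:\nabla\xi-\nabla U\cdot\xi-b\cdot\xi\big)\,d\rho=0, \tag{9}$$

where $\Sigma(x)=\mathbb E[vv^\top|X=x]$ and $b(x)=T^{-1}e^{-U(x)/d}\,\mathbb E[v|X=x]$.

By Lemma 2 below, $|b|^2\le2K/T^2$ and

$$\Sigma(x):(I-G)+\log\det G\le2K(x)\quad\text{for all }G\succ0 . \tag{10}$$

Lemma 1 below turns (9) and (10) into $H_1\le 2\bar K+\|b\|_{L^2(\rho)}W_2(\rho,\pi)$. Thus

$$H_1\le2\bar K+\frac{\sqrt{2\bar K}}T\sqrt{\frac{2H_1}m}\le2\bar K+\sqrt{\bar KH_1}.$$

It follows that $H_1\le4\bar K$, and (8) gives $H_1\le\frac45H_0$.

For unbounded $h$ of finite entropy, apply this to the normalized truncations of $h$. They converge to $h$ in $L^1$, and their entropies converge to $\mathrm{KL}(h)$. The claim follows because $\mathcal T$ is continuous and $\mathrm{KL}$ is lower semicontinuous on $L^1$. ∎

Two lemmas were used. The first combines the transport argument of Cordero-Erausquin (2002) with the testing of a positive tensor against a Brenier map, as in Serre (2018) and Lu (2026). It assumes no differentiability of $\rho$, $\Sigma$ or $b$.

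**Lemma 1.** *Let $\rho$ be a probability law with bounded density relative to $\pi$. Let $\Sigma\succeq0$ and $K\ge0$ be $\rho$-integrable, and let $b\in L^2(\rho)$. Suppose that (9) holds for all smooth $\xi$ with bounded Jacobian, and that (10) holds $\rho$-almost everywhere. Then*

$$\mathrm{KL}(\rho\,|\,\pi)\le2\int K\,d\rho+\|b\|_{L^2(\rho)}W_2(\rho,\pi).$$

*Proof.* By the theorems of Brenier and McCann (Villani, 2003, Theorems 2.12 and 4.8), there is a convex $\psi$ such that $S=\nabla\psi$ transports $\rho$ optimally to $\pi$. Its Alexandrov Hessian $G$ is positive definite $\rho$-almost everywhere and satisfies

$$\log\frac{d\rho}{d\pi}(x)=U(x)-U(S(x))+\log\det G(x). \tag{11}$$

The first three terms in (11) are $\rho$-integrable, so the last one is too.

We truncate $\psi$ along the sublevel sets of $U$. For large $r$ put

$$\psi_r(x)=\sup_{U(y)\le r}\{x\cdot y-\psi^*(y)\},\qquad S_r=\nabla\psi_r .$$

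The function $\psi_r$ is convex and Lipschitz, with gradients in the compact convex set $\{U\le r\}$. If $\psi$ is differentiable at $x$ and $U(S(x))<r$, upper semicontinuity of the subdifferential gives $\psi_r=\psi$ near $x$. Consequently $U(S_r)\le U(S)$ and $S_r\to S$ almost everywhere. By (2) and dominated convergence, $S_r\to S$ in $L^2(\rho)$.

Let $S_{r,\delta}$ be a mollification of $S_r$. It takes values in $\{U\le r\}$, and its Jacobian is bounded and positive semidefinite. Apply (9) to $\xi=x-S_{r,\delta}$. Convexity gives $\nabla U\cdot\xi\ge U-U(S_{r,\delta})$, so

$$\int\Sigma:\nabla S_{r,\delta}\,d\rho\le\int\big[\operatorname{tr}\Sigma-U+U(S_{r,\delta})-b\cdot(x-S_{r,\delta})\big]d\rho .$$

As $\delta\to0$, we have $S_{r,\delta}\to S_r$ boundedly almost everywhere, and $\nabla S_{r,\delta}\to G$ almost everywhere on $\{U(S)<r\}$. The integrand on the left is nonnegative. Fatou's lemma, followed by $r\to\infty$, yields

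$$\int[U-U(S)]\,d\rho\le\int\Sigma:(I-G)\,d\rho-\int b\cdot(x-S)\,d\rho .$$

Add $\int\log\det G\,d\rho$ to both sides. Then use (11), (10) and the Cauchy–Schwarz inequality. ∎

**Lemma 2.** *Let $q$ be a probability law with $K=\mathrm{KL}(q\,|\,g)<\infty$. Then $\Sigma:(I-G)+\log\det G\le2K$ for all $G\succ0$ in each of the following cases.*

1. *$g$ is uniform on $|v|=\sqrt d$, and $\Sigma=\int vv^\top dq$. In this case also $|\int v\,dq|^2\le2K$.*
2. *$g\propto e^{-V}$ with $V(p)=\Psi(|p|^2)$, where $\Psi$ is smooth, concave and nondecreasing, and $\Sigma=\int2\Psi'(|p|^2)pp^\top dq$ is finite.*

*Proof.* In the first case, the direction of an $N(0,G^{-1})$ vector has density $(\det G)^{1/2}(v^\top Gv/d)^{-d/2}$ relative to $g$ (Tyler, 1987). Apply (7) to the logarithm of this density and use $-\log z\ge1-z$. This gives

$$2K\ge\log\det G+d-\Sigma:G,$$

which is the claim because $\operatorname{tr}\Sigma=d$.

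A standard Gaussian vector $Z$ has $\mathbb E|Z|^{2k}\ge d^k$. Comparing even moments shows that $\int e^{a\cdot v}dg\le e^{|a|^2/2}$. The bound on the mean follows from (7).

In the second case, $(\det G)^{1/2}g(G^{1/2}p)$ is a probability density. By concavity of $\Psi$, the logarithm of its ratio to $g$ is at least

$$\tfrac12\log\det G+\Psi'(|p|^2)\,p^\top(I-G)p .$$

Apply (7) once more. ∎

**Corollary 1.** *Suppose $mI\preceq\nabla^2U\preceq LI$. From the cold start, microcanonical HMC with $T=2/\sqrt m$ reaches relative entropy $\varepsilon\le\frac12$ in expected time $O\big(m^{-1/2}\log(d\log(e\kappa)/\varepsilon)\big)$.*

### 3.2 Relativistic and Other Radial Kinetic Energies

A particle with bounded speed needs time proportional to its initial distance from the target. A bound for such a sampler must therefore depend on the start. In the next theorem this dependence is through $(\log M)/d$, which is at most $\frac12\log\kappa$ for the cold start.

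**Theorem 2.** *Let $\pi$ satisfy $\mathrm T(m)$. Let $V(p)=\Psi(|p|^2)$ be convex, with $\Psi$ smooth, concave and nondecreasing, and put $\sigma^2=\int p_1^2\,dg$. Suppose that the probability density $h$ is at most $M$ and that*

$$T\ge18\,\sigma\sqrt{\Lambda/m},\qquad\Lambda=1+(\log M)/d .$$

*Then the canonical motion satisfies $\mathrm{KL}(\mathcal T^nh)\le(4/5)^n\,\mathrm{KL}(h)$ for all $n$.*

The assumptions hold for the relativistic energy $c^2\sqrt{1+|p|^2/c^2}$ with any $c>0$, and for $(1+|p|^2)^{\alpha/2}$ with $1\le\alpha\le2$.

*Proof.* The bound $h\le M$ is preserved, so it suffices to treat $n=1$. Keep the notation of Theorem 1, with $p$ in place of $v$. The test function $p\cdot\xi(x)$ gives (9) with

$$\Sigma=\mathbb E[2\Psi'(|p|^2)pp^\top|X],\qquad b=T^{-1}\mathbb E[p|X].$$

Lemma 2 gives (10). It remains to bound $b$.

For a log-concave integrable $f$ on $[0,\infty)$, the function $k\mapsto\Gamma(k)^{-1}\int_0^\infty r^{k-1}f(r)\,dr$ is log-concave (Borell, 1973). Hence the even moments of $|p|$ are at most those of the law proportional to $e^{-|p|/\beta}$ with the same variance. Comparing moment generating functions gives

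$$\int e^{a\cdot p}dg\le\Big(1-\frac{\sigma^2|a|^2}{d+1}\Big)^{-\frac{d+1}2}\le e^{\sigma^2|a|^2}\quad\text{when }\sigma^2|a|^2\le\frac{d+1}2 .$$

Use (7) with $a$ parallel to $b$ and $\sigma^2|a|^2=\min\{K,\frac{d+1}2\}$. This yields

$$T^2|b|^2\le4\sigma^2\Big(K+\frac{2K^2}{d+1}\Big).$$

Put $h_1=\mathcal Th$. Since $\bar F\le M$, we have $K\le\log(M/h_1)$. Where $h_1\ge1/e$, this gives $K^2\le(1+\log M)K$. Where $h_1<1/e$, it gives

$$h_1K^2\le h_1K\log M+4e^{-2}(1+\log M),$$

and on that set $h_1\log h_1-h_1+1\ge1-2/e$. Integrating and using (8),

$$\int K^2d\rho\le(1+\log M)(\bar K+3H_1)\le3(1+\log M)H_0 .$$

Thus $\|b\|^2_{L^2(\rho)}\le24\sigma^2\Lambda H_0/T^2$. Lemma 1 and (8) now give

$$H_1\le2(H_0-H_1)+\tfrac{\sqrt{48}}{18}H_0 .$$

Since $\sqrt{48}/18<\frac25$, we conclude that $H_1\le\frac45H_0$. ∎

## 4. Microcanonical Sampling at Constant Speed

Implementations of microcanonical sampling integrate (5). The velocity is randomized in one of two ways.

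- **(a) Full refreshment.** This is the chain of Sec. 2.2.
- **(b) Langevin noise.** Let $\mathcal S$ be the Laplacian of the velocity sphere, normalized by $\mathcal Sv=-v$. Add $T^{-1}\mathcal S$ to the generator of (5). The result is the microcanonical Langevin diffusion, which preserves $\mu$ (Robnik and Seljak, 2023). One iteration runs it for an independent time $\tau$ with the Gamma law of shape $3$ and scale $T$.

In case (b) the velocity is never redrawn. Thus $n$ iterations form a single run of the diffusion, observed at an independent random time.

**Theorem 3.** *Let $d\ge2$, let $U$ be $m$-strongly convex, and let $0<\varepsilon\le1$. Suppose that the initial density relative to equilibrium is at most $M$. Put*

$$A=8\Big(1+\frac{\log(M/\varepsilon)}d\Big)$$

*and take $T\ge\sqrt{8A/m}$. For both (a) and (b), the relative entropy after $n$ iterations is at most $\varepsilon$ whenever*

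$$n\ge48A\log(8A)\,\log\frac{1+\log M}\varepsilon .$$

We first fix notation. Put $\phi=U/(d-1)$, $w=e^{-\phi}\le1$ and $W=\frac d{d-1}U$. The potential $W$ is $m$-strongly convex. Along (5),

$$\frac d{dt}(wv)=-w\nabla W, \tag{12}$$

so $wv$ plays the role of the momentum.

Consider one iteration, with trajectory $Z_t=(X_t,v_t)$ and initial density $F_0\le M$. In case (a), $F_0$ depends only on $x$. Let $H_0=\mathrm{KL}(F_0)$, and let $\Delta\ge0$ be the decrease of entropy in this iteration. Entropy is measured on positions in case (a) and on phase space in case (b).

Let $h_1$ be the density of $X_\tau$ relative to $\pi$. For fixed $t$, let $K_t$ be the mean entropy, relative to $g$, of the law of $v_t$ given $X_t$. Finally, put $s(t)=1/T$ in case (a) and $s(t)=2/T-2/t$ in case (b).

*Proof.* Entropy does not increase, the bound $M$ is preserved, and initially $H_0\le\log M$. It therefore suffices to show that

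$$H_0\ge\varepsilon\quad\Longrightarrow\quad\Delta\ge\frac{H_0}{48A\log(8A)} . \tag{13}$$

*Step 1: a weighted entropy is small.* Put $z=\int wh_1\,d\pi$ and $\rho=wh_1\pi/z$. Let $\pi_W\propto e^{-W}$, which is proportional to $w\pi$. With $c=z/\int w\,d\pi$ and $\Phi(y)=y\log(y/c)-y+c\ge0$, define

$$E=\int w\,\Phi(h_1)\,d\pi=z\,\mathrm{KL}(\rho\,|\,\pi_W).$$

By (15) in Lemma 3 below, $\rho$ satisfies (9) for the potential $W$, with

$$\Sigma=\mathbb E[v_\tau v_\tau^\top|X_\tau],\qquad b=\mathbb E[s(\tau)v_\tau|X_\tau].$$

Let $K(x)$ be the relative entropy of the law of $v_\tau$ given $X_\tau=x$. Then (10) holds by Lemma 2. Condition additionally on $\tau$, and use convexity, Lemma 2 and (16). This gives

$$\mathbb EK(X_\tau)\le\mathbb EK_\tau\le\Delta,\qquad \mathbb E|b(X_\tau)|^2\le2\,\mathbb E[s(\tau)^2K_\tau]\le4\Delta/T^2 .$$

Apply Lemma 1 to $W$, multiply by $z$, and use $w\le1$. We obtain

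$$E\le2\Delta+\frac{2\sqrt\Delta}T\sqrt{\frac{2E}m}\le2\Delta+\sqrt{\Delta E}.$$

Hence $E\le4\Delta$.

*Step 2: transport of the entropy density.* Write $\mathbb E_\mu$ for expectation when $Z_0\sim\mu$. Then $h_1(x)=\mathbb E_\mu[F_0(Z_0)|X_\tau=x]$. By Jensen's inequality,

$$D(x)=\mathbb E_\mu[\Phi(F_0(Z_0))\,|\,X_\tau=x]-\Phi(h_1(x))\ge0 .$$

Its integral against $\pi$ is $H_0-\mathrm{KL}(h_1)$. This equals $\Delta$ in case (a), and $\Delta+\mathbb EK(X_\tau)\le2\Delta$ in case (b). Therefore

$$\mathbb E_\mu[\Phi(F_0(Z_0))\,w(X_\tau)]=\int wD\,d\pi+E\le6\Delta . \tag{14}$$

*Step 3: removal of the weight.* Put $\ell=c-1-\log c\ge0$. Then $\int\Phi(F_0)\,d\mu=H_0+\ell$. Let $Q$ be the law of one iteration started from the probability density $\Phi(F_0)/(H_0+\ell)$. Since $c\le2\ell+2$,

$$\Phi(F_0)=F_0\log F_0+\ell F_0+c(1-F_0)\le3M^2(1+\ell).$$

If $H_0\ge\varepsilon$, the initial density under $Q$ is thus at most $3M^2/\varepsilon$. Invariance of $\mu$, inequality (3) with $\beta=\frac12$, and the choice of $A$ give

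$$Q\big(\phi(X_\tau)>A\big)\le\frac{3M^2}\varepsilon\,2^d e^{-(d-1)A/2}\le\frac14 .$$

Lemma 4 below now shows that the left side of (14) is at least $(H_0+\ell)/(8A\log(8A))$. This proves (13). ∎

**Lemma 3.** *Consider any bounded initial probability density, depending only on $x$ in case (a). For every Lipschitz vector field $\xi$,*

$$\mathbb E\Big[w\,\big(v^\top\nabla\xi\,v-\nabla W\cdot\xi-s(\tau)\,v\cdot\xi\big)\Big]=0, \tag{15}$$

*where all functions are evaluated at $Z_\tau$. Moreover,*

$$T^2\,\mathbb Es(\tau)^2\le2,\qquad\mathbb EK_\tau\le\Delta,\qquad T^2\,\mathbb E[s(\tau)^2K_\tau]\le2\Delta . \tag{16}$$

*Proof.* Since $X_\tau$ has a density, mollification reduces (15) to smooth $\xi$. Let $Y=w\,v\cdot\xi$. By (12), its derivative along (5) is

$$\dot Y=w(v^\top\nabla\xi\,v-\nabla W\cdot\xi).$$

In case (a), (15) is (6). The entropy of $X_t$ is $H_0-K_t$, so convexity gives $\mathbb EK_\tau\le\Delta$. The other claims follow because $Ts=1$.

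In case (b), Itô's formula gives

$$\frac d{dt}\mathbb EY(Z_t)=\mathbb E\dot Y(Z_t)-T^{-1}\mathbb EY(Z_t).$$

Integrate by parts against the density $\omega(t)\propto t^2e^{-t/T}$. Since $T^{-1}-\omega'/\omega=s$, this is (15). The identities $\mathbb E(T/\tau)=\mathbb E(T/\tau)^2=\frac12$ give $T^2\mathbb Es(\tau)^2=2$.

The density $F_t$ of $Z_t$ is bounded. It is smooth for $t>0$ by Hörmander's theorem, because the first and second brackets of (5) with rotations of the sphere span the position directions. Multiply its forward equation by $\chi(x/R)(1+\log(F_t+\delta))$, where $\chi$ is a smooth cutoff, and integrate. The transport term is $O(1/R)$ because the speed is constant. For the diffusion term, use the log-Sobolev inequality on the sphere (Bakry et al., 2014, Sec. 5.7), in the form

$$-\int\log f\;\mathcal Sf\,dg\ge2\int f\log\frac f{\int f\,dg}\,dg .$$

Let $R\to\infty$ and then $\delta\to0$. For $0<t'<t$ we obtain

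$$\mathrm{KL}(F_t)+\frac2T\int_{t'}^tK_u\,du\le\mathrm{KL}(F_{t'})\le H_0 .$$

Let $t'\to0$ and average over $t=\tau$. By convexity of entropy,

$$\Delta\ge2\int_0^\infty\big(1+r+\tfrac{r^2}2\big)e^{-r}K_{Tr}\,dr .$$

The last two quantities in (16) are the integrals of $e^{-r}K_{Tr}$ against $r^2/2$ and $2(r-1)^2$, respectively. Comparing the polynomials proves both bounds. ∎

The next lemma says that a law which mostly ends below level $A$ must put substantial mass on much lower levels.

**Lemma 4.** *In the setting of Lemma 3, let $A\ge1$ and $T^2\ge4A/m$. If $\phi(X_\tau)\le A$ with probability at least $\frac34$, then*

$$\mathbb E\,w(X_\tau)\ge\frac1{8A\log(8A)} .$$

*Proof.* For $a>0$, let $\xi_a(x)$ be $x$ minus its projection onto the convex set $\{\phi\le a\}$. This field is $1$-Lipschitz and vanishes on that set. Outside the set, strong convexity and Young's inequality give, almost everywhere,

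$$v^\top\nabla\xi_a\,v\le d,\qquad \nabla W\cdot\xi_a\ge d(\phi-a)+\frac m2|\xi_a|^2,\qquad -s\,v\cdot\xi_a\le\frac m2|\xi_a|^2+\frac{s^2d}{2m}.$$

Write $\phi$ for $\phi(X_\tau)$, and put $\eta=s(\tau)^2/(2m)$. Insert these bounds in (15) and multiply by $e^a/d$ to obtain

$$\mathbb E\big[(\phi-a-1)e^{a-\phi}\mathbf 1_{\phi>a}\big]\le\mathbb E\big[\eta\,e^{a-\phi}\mathbf 1_{\phi>a}\big].$$

The left side is the derivative of $B(a)=\mathbb E[(\phi-a)_+e^{a-\phi}]$. The right side has integral at most $\mathbb E\eta$ over $a>0$, and $\mathbb E\eta\le1/(4A)$ by (16). Hence $B(a)\le B(0)+1/(4A)$ for all $a\ge0$.

On the other hand,

$$\int_0^AB(a)\,da\ge\mathbb E\big[\mathbf 1_{\phi\le A}\big(1-(1+\phi)e^{-\phi}\big)\big]\ge\frac34-\mathbb E[(1+\phi)e^{-\phi}].$$

Since $B(0)\le\mathbb E[(1+\phi)e^{-\phi}]$, the two estimates give

$$\mathbb E[(1+\phi)e^{-\phi}]\ge\frac1{2(A+1)}\ge\frac1{4A}.$$

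The concave function $y(1-\log y)$ lies below its tangent at $y=1/(8A)$. This means that $(1+\phi)e^{-\phi}\le w\log(8A)+1/(8A)$. Taking expectations finishes the proof. ∎

**Corollary 2.** *Suppose $mI\preceq\nabla^2U\preceq LI$ and $\varepsilon\le\frac12$. Use the cold start with a uniform velocity, take $M=\kappa^{d/2}$ in Theorem 3, and set $T=\sqrt{8A/m}$. Then $A=8+4\log\kappa+8d^{-1}\log(1/\varepsilon)$, and both samplers reach relative entropy $\varepsilon$ in expected time*

$$O\Big(\frac{A^{3/2}\log A}{\sqrt m}\,\log\frac{d\log(e\kappa)}\varepsilon\Big)=\tilde O(m^{-1/2}).$$

Up to logarithms, this is smaller by a factor $\sqrt d$ than the bound of Lu and Luo (2026) for the bouncy particle sampler, which has the same typical speed.

## 5. Geometric Convergence for General Momenta

### 5.1 A Moment Condition on the Kinetic Energy

For a non-radial $V$, the stress $\Sigma$ need not be positive semidefinite, so Lemma 1 does not apply. In $L^2$ no sign is needed.

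Let $\bar p=\int p\,dg$, and assume that $|p|$ and $|p|\,|\nabla V(p)|$ belong to $L^2(g)$. Define

$$\sigma^2=\|\operatorname{Cov}_g(p)\|_{\rm op},\qquad \Theta^2=\sup_{B=B^\top,\ B:B=1}\operatorname{Var}_g\big((p-\bar p)^\top B\,\nabla V(p)\big).$$

**Theorem 4.** *Let $\pi$ satisfy $\mathrm P(m)$, and put $C=\Theta+\sigma/(T\sqrt m)$. For the canonical motion and every $h\in L^2(\pi)$ with mean zero,*

$$\|\mathcal Th\|\le\frac{C^2}{1+C^2}\,\|h\|.$$

*Proof.* Write $\bar F=f+N$, where $f=\mathcal Th$ and $\int N\,dg=0$. By A2, $\langle F_t,F_{t'}\rangle=\langle h,F_{|t-t'|}\rangle$. If $\tau$ and $\tau'$ are independent exponential times with mean $T$, then $|\tau-\tau'|$ has the same law as $\tau$. Therefore

$$\|f\|^2+\|N\|^2=\|\bar F\|^2=\langle h,f\rangle . \tag{17}$$

For $u\in C_c^\infty(\mathbb R^d)$, put $\mathcal Lu=\operatorname{tr}\nabla^2u-\nabla U\cdot\nabla u$. As in Cao et al. (2023), Bochner's identity

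$$\|\mathcal Lu\|^2=\|\nabla^2u\|^2+\int\nabla u^\top\nabla^2U\,\nabla u\,d\pi$$

and convexity give $\|\nabla^2u\|\le\|\mathcal Lu\|$. The Poincaré inequality gives $\|\nabla u\|\le m^{-1/2}\|\mathcal Lu\|$.

Take $Y=(p-\bar p)\cdot\nabla u(x)$, so that $\|Y\|\le\sigma\|\nabla u\|$. Integration by parts gives $\int(p-\bar p)\nabla V^\top dg=I$. Hence $\dot Y=\mathcal Lu+\Xi$, where

$$\Xi=(p-\bar p)^\top\nabla^2u\,\nabla V-\operatorname{tr}\nabla^2u,\qquad\int\Xi\,dg=0,\qquad\|\Xi\|\le\Theta\|\nabla^2u\|.$$

Equation (6) now yields

$$\langle f,\mathcal Lu\rangle=\langle N,T^{-1}Y-\Xi\rangle\le C\,\|N\|\,\|\mathcal Lu\|.$$

The operator $\mathcal L$ is essentially self-adjoint on $C_c^\infty$ (Bakry et al., 2014, Sec. 3.2), and its kernel consists of the constants. The functions $\mathcal Lu$ are therefore dense among functions of mean zero. It follows that $\|f\|\le C\|N\|$. Then (17) gives $(1+C^{-2})\|f\|^2\le\|h\|\,\|f\|$. ∎

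**Corollary 3.** *If $V(p)=\sum_iV_1(p_i)$, then*

$$\Theta^2\le\max\big\{\operatorname{Var}\big((p_1-\bar p_1)V_1'(p_1)\big),\ 1+\sigma^2\,\mathbb EV_1'(p_1)^2\big\},$$

*independently of $d$. In particular, the Hamiltonian zigzag, for which $V_1(p)=|p|$, satisfies $\|\mathcal Th\|\le\frac45\|h\|$ whenever $T\ge6/\sqrt m$.*

*Proof.* Put $a_i=p_i-\bar p_i$ and $b_i=V_1'(p_i)$. Both are centered, and $\mathbb Ea_ib_i=1$. For symmetric $B$,

$$a^\top Bb-\operatorname{tr}B=\sum_iB_{ii}(a_ib_i-1)+\sum_{i<j}B_{ij}(a_ib_j+a_jb_i).$$

The summands are orthogonal, and $\mathbb E(a_ib_j+a_jb_i)^2=2+2\sigma^2\mathbb Eb_1^2$. This proves the first claim. For the Laplace law, $\sigma^2=2$ and $\Theta^2\le3$, so $C\le\sqrt3+\sqrt2/6<2$. ∎

The corollary also covers coordinates drawn from any fixed finite mixture of nondegenerate Gaussians, however asymmetric. For the Markovian zigzag, the relaxation bound of Lu and Wang (2022) is $\sqrt L/m$, and diffusive behavior does occur on anisotropic Gaussians (Bierkens et al., 2025). Corollary 3 is smaller than that bound by a factor of order $\sqrt\kappa$.

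### 5.2 Optimality of the Time Scale

The order $m^{-1/2}$ cannot be improved, by an elementary form of the bound for lifts in Eberle and Lörler (2024). Take $\pi=N(0,m^{-1}I)$, start any of the samplers at equilibrium, and put $J=\mathbb E\dot x_1^2$. Condition on the durations and let $t$ be their sum. The state has law $\mu$ at all times, so $\mathbb E(x_1(t)-x_1(0))^2\le Jt^2$. The correlation of $x_1(0)$ and $x_1(t)$ is therefore at least $1-mJt^2/2$.

Decorrelation thus requires time of order $(mJ)^{-1/2}$. We have $J=1$ for the constant-speed samplers and the Hamiltonian zigzag. For the motion (4) with $d\ge3$, we have $J=(1-2/d)^{-d/2}<6$.

## 6. Conclusions

The dimension-free ballistic rate of HMC holds well beyond Gaussian momenta. It holds in relative entropy for the microcanonical motion, and from a cold start, up to logarithms, for the relativistic and constant-speed samplers. In $L^2$ it holds for i.i.d. momenta under a moment condition.

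All results concern exact motions observed at random times, and we have not analyzed numerical integration. We do not know whether the power of $A$ in Corollary 2 is sharp. For non-radial momenta, Theorem 4 gives a dimension-free mixing time only from a warm start, and the cold-start question remains open.
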